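\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assu}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\sas}{\sigma^2_{\rm as}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Sharp mean square error bounds for MCMC\\ under a geometric drift condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the best constant in the mean square error bound for Markov chain Monte Carlo averages under a geometric drift condition. Let $PV\le\lambda V$ outside a set on which $P(x,\cdot)\ge\tb\nu(\cdot)$, and let $|f-\pi f|^2\le V$. For the stationary chain and every $n$ we prove
\[
E\Big(\frac1n\sum_{i=0}^{n-1}f(X_i)-\pi f\Big)^2\le
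\frac{\pi V}{n}\cdot\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\cdot
\frac{1+\sqrt{1-\tb}}{1-\sqrt{1-\tb}},
\]
and the constant is optimal for every $\lambda$ and $\tb$. Neither aperiodicity nor a bound on $PV$ inside the small set is required. If such a bound $K$ is given and $\pi V$ is unknown, we obtain a second explicit constant. It is asymptotically exact as $\lambda\to1$, uniformly in $\tb$, and changes form near $\tb=(1-\lambda)/2$. The bounds extend to multi-step small sets and, for $V$-uniformly ergodic chains, to nonstationary starts. They yield fixed-width confidence intervals whose leading simulation cost cannot be reduced by any other estimator.
\end{abstract}

\noindent\emph{AMS classification:} 60J10, 65C05.\\
\emph{Keywords:} MCMC estimation, mean square error, drift condition, optimal constants, confidence intervals, simulation cost.

\section{Introduction}

Bayesian computations often come down to evaluating an integral
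\[ I=\int_{\mathcal X}f(x)\,\pi(dx), \]
where $f$ is unbounded and independent draws from $\pi$ are not available. Markov chain Monte Carlo (MCMC) replaces such draws by a Markov chain $(X_n)_{n\ge0}$ whose kernel $P$ preserves $\pi$. After a burn-in of $t$ steps one computes
\[ \hat I_{t,n}=\frac1n\sum_{i=t}^{t+n-1}f(X_i). \]
To choose $t$ and $n$ in advance one needs an explicit bound on the mean square error (MSE) of $\hat I_{t,n}$. Such a bound also leads to estimators $\hat I$ with
\begin{equation}\label{conf}
P(|\hat I-I|\le\varepsilon)\ge1-\alpha .
\end{equation}
On a noncompact space, what is usually known about $P$ is a drift condition: $PV\le\lambda V$ outside a set $C$, while $PV\le K$ and $P(x,\cdot)\ge\tb\nu(\cdot)$ on $C$. Our aim is to find the best error bounds that follow from this information.

{\L}atuszy\'nski and Niemiro \cite[Theorem 3.1]{LN} assumed strong aperiodicity in addition. For $p\ge2$, $r\in[\frac p{p-1},p]$, $|f-I|^p\le V$ and $X_0\sim\pi_0$ they proved
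\begin{equation}\label{LN}
MSE(\hat I_{0,n})\le\frac1n\Big(1+\frac{2M_r\gamma_r}{1-\gamma_r}\Big)
\Big(\pi V+\frac{M\min\{\pi_0V,\|\pi_0-\pi\|_V\}}{n(1-\gamma)}\Big),
\end{equation}
where $M,\gamma,M_r,\gamma_r$ are the ergodicity constants of Baxendale \cite{Bax}. They singled out the first bracket as the main source of loss. The closest later work is that of {\L}atuszy\'nski, Miasojedow and Niemiro \cite[Theorems 3.1 and 4.2]{LMN}. By regeneration, and without aperiodicity, they showed for $p=2$ that
\begin{equation}\label{LMN1}
\sqrt{MSE(\hat I_{0,n})}\le\frac{\sigma_{\rm as}(f)}{\sqrt n}\Big(1+\frac{C_0}n\Big)+\frac{C_1+C_2}{n},
\end{equation}
with explicit bounds on $C_0,C_1,C_2$, and that the asymptotic variance satisfies
\begin{equation}\label{LMN2}
\sas(f)\le\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\,\pi V+2D\,\pi V^{1/2},
\qquad D=\frac{\sqrt K-\sqrt\lambda-\tb}{\tb(1-\sqrt\lambda)} .
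\end{equation}

For Doeblin chains, that is for $C=\mathcal X$, the ratio $\sas(f)/Var_\pi f$ is at most $(1+\sqrt{1-\tb})/(1-\sqrt{1-\tb})$; see \cite{BLL} and \cite[(23)]{LMN2}. Computable bounds on solutions of Poisson's equation, which also control $\sas(f)$, are given by Herv\'e and Ledoux \cite{HL} and by Glynn, Lin and Liu \cite{GLL}. Higher moments are treated in \cite{DMNS}. These three papers, like (\ref{LN}) and (\ref{LMN2}), require a bound on the drift inside $C$. Chatterjee \cite{Cha} bounds the stationary MSE of finite nonreversible chains through a singular value of the generator. Qin and Hobert \cite{QH} study the worst case allowed by given drift parameters, but for the rate of convergence to $\pi$.

We prove two bounds on $n\,MSE(\hat I_{0,n})$, both valid for the stationary chain at every $n$ with no remainder. The first depends only on $\lambda$, $\tb$ and $\pi V^{2/p}$, so the parameter $K$ is not needed at all. Its constant is the best possible for all $\lambda,\tb$ and $p$. The second depends only on $\lambda,\tb$ and $K$. For $p=2$ its ratio to the worst-case asymptotic variance tends to one as $\lambda\to1$. Either bound may replace the leading term of (\ref{LN}), with the other term unchanged.

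The method, developed in Section \ref{sec:drift}, is to solve Poisson's equation only outside $C$. The error made on $C$ is bounded by the MSE itself, which gives a quadratic inequality for the MSE. Section \ref{sec:mse} contains the main results. In Section \ref{sec:conf} we turn to (\ref{conf}) and show that the same constants govern the cost of arbitrary estimators. The extremal chains are constructed in Section \ref{sec:ex}.

\subsection{Notation and Basic Definitions}

We follow \cite{LN}. The kernel $P$ acts on a measurable space $\mathcal X$ and has an invariant probability measure $\pi$. We write $\mu g=\int g\,d\mu$, $f_c=f-\pi f$ and $MSE(\hat I_{t,n})=E_{\pi_0}(\hat I_{t,n}-I)^2$. Powers are taken before integrals, so $\pi W^2$ means $\pi(W^2)$. For $V\ge1$ put
\[
|g|_V=\sup_x\frac{|g(x)|}{V(x)},\qquad \|\mu\|_V=\sup_{|g|\le V}|\mu g|,\qquad
|||Q|||_V=\sup_x\frac{\|Q(x,\cdot)\|_V}{V(x)} .
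\]
The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The operator $P$ is a contraction of $L^2(\pi)$, and its adjoint satisfies $P^*y(X_1)=E_\pi[y(X_0)|X_1]$. Finally, $\sas(f)=\lim_n nE_\pi(\hat I_{0,n}-I)^2$ whenever the limit exists.

\section{A Weaker Drift Condition and Preliminary Lemmas}\label{sec:drift}

Fix $p\ge2$. Our standing hypothesis is the following.

\begin{assu}\label{ass}~
\begin{itemize}
\item[(A.1)] Small set. For a measurable set $C$, an integer $m\ge1$, a number $\tb\in(0,1]$ and a probability measure $\nu$, we have $P^m(x,\cdot)\ge\tb\nu(\cdot)$ whenever $x\in C$.
\item[(A.2)] Drift outside $C$. For a measurable $V:\mathcal X\to[1,\infty)$ with $\pi V^{2/p}<\infty$ and a number $\lambda\in(0,1)$, we have $PV(x)\le\lambda V(x)$ whenever $x\notin C$.
\end{itemize}
\end{assu}

Only where explicitly stated do we also assume
\begin{equation}\label{K}
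PV(x)\le K\quad\text{for }x\in C .
\end{equation}
The setting of \cite{LN} consists of Assumption \ref{ass} with $m=1$, condition (\ref{K}), and strong aperiodicity, $\tb\nu(C)\ge\beta>0$. In that setting $\pi V<\infty$ and, for each $r>1$,
\begin{equation}\label{erg}
|||P^i-\pi|||_V\le M\gamma^i,\qquad |||P^i-\pi|||_{V^{1/r}}\le M_r\gamma_r^i\qquad(i\ge0),
\end{equation}
with explicit $M,M_r<\infty$ and $\gamma,\gamma_r<1$; see \cite[Theorem 1.1]{Bax} and \cite[Corollary 2.5]{LN}. We use (\ref{erg}) only to handle nonstationary starts.

Put
\[
W=V^{1/p},\quad \rho=\lambda^{1/p},\quad \bar K=K^{2/p},\quad
\Lambda=\frac{1+\rho}{1-\rho},\quad b=\frac{\tb}{(\sqrt m+\sqrt{m-1})^2}.
\]
Thus $b=\tb$ if $m=1$. Jensen's inequality gives $PW\le\rho W$ and $PW^2\le\rho^2W^2$ outside $C$. In particular $\pi(C)>0$. Under (\ref{K}) it also gives $PW^2\le\bar K$ on $C$.

In the rest of this section the chain is stationary, $f\in L^2(\pi)$ and $\pi f=0$. Define
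\[
S_n=\sum_{i=1}^nf(X_i),\qquad v_n=ES_n^2,\qquad u_n=\frac{v_n}n,\qquad
y_n=\sum_{j=0}^{n-1}(P^*)^jf,
\]
with $v_0=0$ and $y_0=0$. Then $y_n(X_n)=E[S_n|X_n]$, and therefore
\begin{equation}\label{basic}
\|y_n\|^2\le v_n,\qquad v_n-v_{n-1}=2\langle y_n,f\rangle-\|f\|^2 .
\end{equation}
Call $n$ a \emph{record} if $u_n\ge u_l$ for $1\le l\le n$. The oscillation of $y\in L^2(\pi)$ on $C$ is measured by
\[ [y]^2=\min_{a\in\mathbb R}\int_C(y-a)^2\,d\pi . \]

The proof of the first lemma combines two familiar devices. One is a local Poincar\'e inequality derived from minorization, as in \cite{TM}. The other is a martingale decomposition of $S_n$, as in \cite{MW} but in reversed time.

\begin{lemma}\label{lem:osc}
Under (A.1), every record $n$ satisfies
\[ \sum_{k=1}^{n-1}[y_k]\le n\sqrt{u_n/b}. \]
\end{lemma}

\begin{proof}
For $y\in L^2(\pi)$ and any measurable $\phi$, condition (A.1) gives
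\begin{equation}\label{poinc}
E\big(y(X_k)-\phi(X_{k+m})\big)^2\ge\tb\int\nu(dz)\int_C\big(y(x)-\phi(z)\big)^2\pi(dx)\ge\tb\,[y]^2 .
\end{equation}
Let $Z_k=E[S_n|X_k,X_{k+1},\dots]$. This is a reversed martingale with $Z_1=S_n$. By the Markov property, $Z_k=y_k(X_k)+\sum_{k<i\le n}f(X_i)$ for $k\le n$, and $Z_k$ is a function of $X_k$ for $k>n$. Hence for $1\le k<n$ there is a function $\phi_k$ such that
\[
y_k(X_k)-\phi_k(X_{k+m})=Z_k-Z_{k+m}-\sum_{i=k+1}^{\min\{k+m-1,\,n\}}f(X_i).
\]
The last sum has $l\le\min\{m-1,n\}$ terms. Since $n$ is a record, its second moment is $v_l\le(m-1)u_n$. By (\ref{poinc}) and the triangle inequality,
\[
\sqrt{\tb}\,[y_k]\le\big(EZ_k^2-EZ_{k+m}^2\big)^{1/2}+\sqrt{(m-1)u_n}.
\]
Telescoping gives $\sum_k(EZ_k^2-EZ_{k+m}^2)\le mEZ_1^2=mnu_n$. By the Cauchy--Schwarz inequality,
\[ \sqrt{\tb}\sum_{k=1}^{n-1}[y_k]\le n\sqrt{mu_n}+n\sqrt{(m-1)u_n}.\qedhere \]
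\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:key}
Assume (A.1). Let $h\in L^2(\pi)$ be such that the defect $d=f-(h-Ph)$ vanishes outside $C$. Put $g=h-f$ and $s^2=\|f\|^2+2\|f\|\,\|g\|$. Then $U=\sup_nu_n$ is finite and
\begin{equation}\label{key}
U\le s^2+2\|d\|\sqrt{U/b}.
\end{equation}
\end{lemma}

\begin{proof}
We have $Ph=g+d$ and $P^*y_{k-1}=y_k-f$. Hence $\langle y_{k-1},g+d\rangle=\langle y_k-f,f+g\rangle$, and (\ref{basic}) gives
\[
v_k-v_{k-1}=\|f\|^2+2\langle f,g\rangle+2\langle y_{k-1}-y_k,g\rangle+2\langle y_{k-1},d\rangle .
\]
Summing over $k=1,\dots,n$, we obtain
\begin{equation}\label{ident}
v_n=n\big(\|f\|^2+2\langle f,g\rangle\big)-2\langle y_n,g\rangle+2\sum_{k=1}^{n-1}\langle y_k,d\rangle .
\end{equation}

Let $n$ be a record. The function $d$ vanishes outside $C$ and $\pi d=\pi f=0$, so $\langle y_k,d\rangle\le[y_k]\,\|d\|$. By Lemma \ref{lem:osc}, the last term of (\ref{ident}) is at most $2n\|d\|\sqrt{u_n/b}$.

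We turn to the middle term. Since $v_{n-1}\le(n-1)u_n$, (\ref{basic}) shows that $2\langle y_n,f\rangle\ge u_n$. For every $c>0$ it follows that
\begin{align*}
-2\langle y_n,g\rangle&=-2c\langle y_n,f\rangle-2\langle y_n,g-cf\rangle\\
&\le-cu_n+2\sqrt{nu_n}\,\|g-cf\|\le\frac nc\|g-cf\|^2 .
\end{align*}
Moreover
\[
\|f\|^2+2\langle f,g\rangle+c^{-1}\|g-cf\|^2=(1+c)\|f\|^2+c^{-1}\|g\|^2,
\]
and the infimum of this expression over $c>0$ is $s^2$. Thus $u_n\le s^2+2\|d\|\sqrt{u_n/b}$ at every record. Since $U$ is the supremum of $u_n$ over records, it is finite and satisfies (\ref{key}).
\end{proof}

We now choose $h$ by stopping the chain when it enters $C$.

\begin{lemma}\label{lem:stop}
Under Assumption \ref{ass}, let $|f|\le W$ and $h=\sum_{j\ge0}(\ind_{C^c}P)^jf$. Then Lemma \ref{lem:key} applies to $h$, with
\[ s^2\le\Lambda\,\pi W^2,\qquad \|d\|^2\le s^2 . \]
If $m=1$, then $\|d\|^2\le(1-\tb)s^2$.
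\end{lemma}

\begin{proof}
Since $|(\ind_{C^c}P)^jf|\le\rho^jW$, we have $|g|\le\rho W/(1-\rho)$. This gives $h\in L^2(\pi)$ and the bound on $s^2$. Also $g=\ind_{C^c}Ph$, so $d=\ind_CPh$. By invariance of $\pi$ and Jensen's inequality,
\begin{equation}\label{flux}
\int_CP(h^2)\,d\pi=\|h\|^2-\int_{C^c}P(h^2)\,d\pi\le\|h\|^2-\|g\|^2\le s^2 .
\end{equation}
As $d^2\le\ind_CP(h^2)$, we get $\|d\|^2\le s^2$.

Let $m=1$. Then $\pi\ge\tb\pi(C)\nu$, so $\nu|h|<\infty$. For $x\in C$, the number $d(x)-\tb\,\nu h$ is the integral of $h$ against the measure $P(x,\cdot)-\tb\nu$. This measure is nonnegative, has mass $1-\tb$ and is dominated by $P(x,\cdot)$. Since $\int_Cd\,d\pi=0$,
\[
\|d\|^2\le\int_C(d-\tb\,\nu h)^2\,d\pi\le(1-\tb)\int_CP(h^2)\,d\pi ,
\]
and (\ref{flux}) completes the proof.
\end{proof}

Under (\ref{K}), a large value of $\pi W^2$ requires frequent visits to $C$, whereas a large defect requires long excursions from $C$. The last lemma quantifies this trade-off. Put
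\[
A=\frac{\bar K-\rho^2}{1-\rho^2},\qquad A'=A+\bar K+\sqrt{A\bar K}.
\]

\begin{lemma}\label{lem:K}
In the setting of Lemma \ref{lem:stop}, condition (\ref{K}) implies
\[ \pi W^2+\|d\|^2\le A'. \]
\end{lemma}

\begin{proof}
Let $q=\pi(C)$. As in \cite[Lemma 2.6]{LN}, invariance gives $\pi W^2\le\rho^2(\pi W^2-q)+\bar Kq$, that is, $\pi W^2\le qA$.

Start the chain at $x\in C$ and let $\tau=\min\{i\ge1:X_i\in C\}$. The process
\[
W^2(X_{i\wedge\tau})+(1-\rho^2)\sum_{1\le j<i\wedge\tau}W^2(X_j),\qquad i\ge1,
\]
is a nonnegative supermartingale with initial mean at most $\bar K$. Since $W\ge1$, we get $E_x\tau<\infty$ and, by Fatou's lemma,
\[
E_xW^2(X_\tau)\le\bar K,\qquad E_x\sum_{1\le j<\tau}W^2(X_j)\le\frac{\bar K-1}{1-\rho^2}\le A .
\]
Now $d(x)=E_x\sum_{j=1}^\tau f(X_j)$, so the Cauchy--Schwarz inequality gives
\[ |d(x)|\le\sqrt{\bar K}+\sqrt{A(E_x\tau-1)} . \]
By Kac's formula, $\int_CE_x\tau\,\pi(dx)\le1$. Hence $\|d\|\le\sqrt{\bar Kq}+\sqrt{A(1-q)}$, and
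\[
\pi W^2+\|d\|^2\le A+\bar Kq+2\sqrt{A\bar Kq(1-q)}\le A'.\qedhere
\]
\end{proof}

\section{Sharp MSE Bounds}\label{sec:mse}

From now on $f$ need not be centred. We put $F=|f_c|_W$, so that $F^2=||f_c|^p|_V^{2/p}$, and assume $F<\infty$. Let
\[
\Theta=\begin{cases}\dfrac{1+\sqrt{1-\tb}}{1-\sqrt{1-\tb}}&\text{if }m=1,\\[3mm]
16m/\tb&\text{if }m>1,\end{cases}
\qquad T=\max\Big\{\Lambda,\frac2b\Big\},
\]
and define
\begin{equation}\label{Gamma}
\Gamma_1=\Lambda\,\Theta\,\pi V^{2/p},\qquad \Gamma_2=A'\,\frac{bT^2}{bT-1}.
\end{equation}

\begin{thm}[MSE Bounds]\label{main}
Let Assumption \ref{ass} hold. Put $\Gamma=\Gamma_1$, or $\Gamma=\min\{\Gamma_1,\Gamma_2\}$ if (\ref{K}) holds as well.
\begin{itemize}
\item[(i)] If $X_0\sim\pi$, then for every $n\ge1$
\[ MSE(\hat I_{0,n})\le\frac{F^2\,\Gamma}{n}. \]
\item[(ii)] Suppose that $\pi V<\infty$ and that (\ref{erg}) holds for some $r\in[\frac p{p-1},p]$. If $X_0\sim\pi_0$, then for every $n\ge1$
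\[
MSE(\hat I_{0,n})\le F^2\Big(\frac{\Gamma}{n}+\frac{R\min\{\pi_0V,\|\pi_0-\pi\|_V\}}{n^2}\Big),
\]
where $R=\frac{M}{1-\gamma}\big(1+\frac{2M_r\gamma_r}{1-\gamma_r}\big)$.
\end{itemize}
\end{thm}

The term of order $n^{-2}$ in (ii) is the same as in (\ref{LN}). The next theorem shows that the term of order $n^{-1}$ is optimal, even among finite, strongly aperiodic chains. It is proved in Section \ref{sec:ex}.

\begin{thm}[Optimality]\label{opt}
Let $m=1$. The suprema below are taken over all finite irreducible chains satisfying Assumption \ref{ass} with the given parameters and with $\nu(C)\ge1/2$, and over all nonconstant $f$.
\begin{itemize}
\item[(i)] For every $p\ge2$, $\lambda\in(0,1)$ and $\tb\in(0,1]$,
\[
\sup\frac{\sas(f)}{F^2\,\pi V^{2/p}}=\frac{1+\lambda^{1/p}}{1-\lambda^{1/p}}\cdot\frac{1+\sqrt{1-\tb}}{1-\sqrt{1-\tb}} .
\]
\item[(ii)] Let $p=2$, and let $\sigma_*^2(\tb,\lambda,K)$ be the supremum of $\sas(f)/F^2$ under the further condition (\ref{K}). For every fixed $K>1$,
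\[
\frac{\sigma_*^2(\tb,\lambda,K)}{\Gamma_2}\to1\quad\text{as }\lambda\to1,\text{ uniformly in }\tb\in(0,1].
\]
\end{itemize}
\end{thm}

In (ii) we have $A'\sim(K-1)/(1-\lambda)$ and $\Lambda\sim4/(1-\lambda)$, which gives the following explicit form.

\begin{cor}\label{cor:asym}
For fixed $K>1$ and $\lambda\to1$, uniformly in $\tb$,
\[
\sigma_*^2(\tb,\lambda,K)\sim\begin{cases}
\dfrac{4(K-1)}{\tb(1-\lambda)}&\text{if }\tb\le\dfrac{1-\lambda}2,\\[4mm]
\dfrac{16\,\tb\,(K-1)}{(1-\lambda)^2\,(4\tb-1+\lambda)}&\text{if }\tb\ge\dfrac{1-\lambda}2 .
\end{cases}
\]
\end{cor}

\begin{remark}[Comparison with (\ref{LMN2})]
The right side of (\ref{LMN2}) tends to infinity with $K$, while $\Gamma_1$ does not involve $K$. When the moments of $V$ are unknown, \cite[Proposition 4.5]{LMN} bounds them through $K$ and $\lambda$. For fixed $K>1$ and $\tb=1-\lambda\to0$ this makes (\ref{LMN2}) of order $(1-\lambda)^{-3}$, or of order $(1-\lambda)^{-5/2}$ if one uses $\pi V^{1/2}\le\sqrt{\pi V}$. In contrast, $\Gamma_2\sim\frac{16}3(K-1)(1-\lambda)^{-2}$.

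Since Theorem \ref{main} gives $\sas(f)\le F^2\Gamma$, our constants can also be substituted in (\ref{LMN1}). For $m=1$, under (\ref{K}), this covers nonstationary starts without aperiodicity.
\end{remark}

\begin{remark}[Moderate parameters]\label{rem:mod}
If $K$ and $\pi V$ are both known and moderate, (\ref{LMN2}) can be smaller than $\Gamma$. Lemma \ref{lem:key} then supplies a version of it that holds for every $n$. For $m=1$, $p=2$ and $X_0\sim\pi$, condition (\ref{K}) implies
\begin{equation}\label{third}
n\,MSE(\hat I_{0,n})\le F^2\big(\Lambda\,\pi V+2\max\{D,0\}\sqrt{\pi V}\big).
\end{equation}
To see this, let $F=1$, $\tilde P=P-\tb\,\ind_C\otimes\nu$ and $\bar h=W/(1-\rho)+D>0$. Then $W+\tilde P\bar h\le\bar h$. This is immediate outside $C$, and on $C$ it follows from
\[ \tilde P\bar h\le\frac{\sqrt K-\tb}{1-\rho}+(1-\tb)D=D+\frac\rho{1-\rho}. \]
So $h=\sum_{j\ge0}\tilde P^jf_c$ satisfies $|h-f_c|\le\rho W/(1-\rho)+D$. Its defect $\tb(\nu h)\ind_C$ has mean zero and therefore vanishes. Now (\ref{key}) gives (\ref{third}).
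\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
By centring and scaling we may assume $\pi f=0$ and $|f|\le W$. Take $h$ from Lemma \ref{lem:stop}. Solving (\ref{key}) for $\sqrt U$ gives
\[ \sqrt U\le\frac{\|d\|}{\sqrt b}+\Big(s^2+\frac{\|d\|^2}b\Big)^{1/2}. \]
If $m=1$, then $b=\tb$ and $\|d\|^2\le(1-\tb)s^2$, so
\[ U\le s^2\,\frac{\big(1+\sqrt{1-\tb}\big)^2}{\tb}=s^2\Theta . \]
If $m>1$, then $\|d\|\le s$ and $1/b\le(4m-2)/\tb$, so $U\le s^2(2+4/b)\le s^2\Theta$. In both cases $s^2\le\Lambda\pi W^2$ yields $U\le\Gamma_1$.

Under (\ref{K}), we combine (\ref{key}), the inequality $\Lambda\le T$ and Lemma \ref{lem:K}:
\[
U\le T\,\pi W^2+T\|d\|^2+\frac U{bT}\le TA'+\frac{U}{bT}.
\]
Since $bT\ge2$ and $U<\infty$, we get $U\le\Gamma_2$. This proves (i).

For (ii) we argue as in \cite{LN}, but only on the difference between the two starting laws. We have
\[
n^2MSE(\hat I_{0,n})=\sum_{i=0}^{n-1}\pi_0P^i\varphi_i,\qquad
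\varphi_i=f^2+2f\sum_{j=1}^{n-1-i}P^jf .
\]
By (i), $\sum_i\pi\varphi_i\le n\Gamma$. The range of $r$ ensures that $|f|\le V^{1/r}$ and $|f|\le V^{1-1/r}$. Hence (\ref{erg}) gives $|\varphi_i|_V\le1+2M_r\gamma_r/(1-\gamma_r)$. Since
\[ \pi_0P^i-\pi=\pi_0(P^i-\pi)=(\pi_0-\pi)(P^i-\pi), \]
it also gives $\|\pi_0P^i-\pi\|_V\le\min\{\pi_0V,\|\pi_0-\pi\|_V\}M\gamma^i$. Multiplying these two bounds and summing over $i$ proves (ii).
\end{proof}

Burn-in makes the second term geometrically small.

\begin{cor}\label{cor:burn}
Under the hypotheses of Theorem \ref{main}(ii), let $X_0=x$. Then $|E_x\hat I_{t,n}-I|\le w_1$ and $MSE(\hat I_{t,n})\le w_2$, where
\[
w_1=\frac{FM\gamma^tV(x)}{n(1-\gamma)},\qquad
w_2=F^2\Big(\frac\Gamma n+\frac{RM\gamma^tV(x)}{n^2}\Big).
\]
\end{cor}

\begin{proof}
For the bias, sum $|P^if_c(x)|\le FM\gamma^iV(x)$ over $i\ge t$. For the MSE, take $\pi_0=P^t(x,\cdot)$ in Theorem \ref{main}(ii).
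\end{proof}

\section{Confidence Estimation at Optimal Cost}\label{sec:conf}

By Chebyshev's inequality, a single run satisfies (\ref{conf}) once $w_2\le\alpha\varepsilon^2$. For small $\alpha$, the median of independent runs used in \cite{LN} has a guaranteed cost of about $19.34\,F^2\Gamma\varepsilon^{-2}\ln(1/\alpha)$; see \cite[Section 4]{LMN2}. The factor $19.34$ drops to $2$ if the median is replaced by the estimator of Catoni \cite{Cat}. Let
\[ \psi(z)=\operatorname{sgn}(z)\ln(1+|z|+z^2/2). \]

\begin{alg}[Catoni's estimator of averages]\label{alg}~
\begin{enumerate}
\item Run the chain $k$ times independently from $x$, and let $\hat I_1,\dots,\hat I_k$ be the resulting values of $\hat I_{t,n}$.
\item With $a=\varepsilon/(w_2+\varepsilon^2)$, return the unique solution $\hat I$ of
\[ \sum_{j=1}^k\psi\big(a(\hat I_j-\hat I)\big)=0 . \]
\end{enumerate}
\end{alg}

\begin{thm}[Confidence Estimation]\label{thm:conf}
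In the setting of Corollary \ref{cor:burn}, Algorithm \ref{alg} satisfies (\ref{conf}) if
\[
2w_1<\varepsilon\qquad\text{and}\qquad k\ge\frac{2(w_2+\varepsilon^2)}{\varepsilon(\varepsilon-2w_1)}\ln\frac2\alpha .
\]
With $t=0$, $n=\lceil\varepsilon^{-3/2}\rceil$ and the least such $k$, the total cost is
\begin{equation}\label{cost}
kn=\big(2F^2\Gamma+O(\sqrt\varepsilon)\big)\,\varepsilon^{-2}\ln(2/\alpha)
\end{equation}
as $\varepsilon\to0$, uniformly in $\alpha\in(0,1)$.
\end{thm}

\begin{proof}
This is Catoni's argument with a bias term added. We have $e^{\psi(z)}\le1+z+z^2/2$ for all real $z$. For $Y=\hat I_1-I$, using $a\varepsilon\le1$,
\begin{align*}
Ee^{\psi(a(Y-\varepsilon))}&\le1+a(1-a\varepsilon)EY-a\varepsilon+\frac{a^2}2(w_2+\varepsilon^2)\\
&\le1-\frac{\varepsilon(\varepsilon-2w_1)}{2(w_2+\varepsilon^2)} .
\end{align*}
If $\hat I>I+\varepsilon$, then $\sum_j\psi(a(\hat I_j-I-\varepsilon))>0$. By independence and Markov's inequality this has probability at most $\alpha/2$. The lower tail is symmetric. For (\ref{cost}), note that $w_1=O(\varepsilon^{3/2})$ and $n(w_2+\varepsilon^2)=F^2\Gamma+O(\sqrt\varepsilon)$, and that rounding $k$ adds at most $n$ steps.
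\end{proof}

To show that (\ref{cost}) cannot be improved, we use the least favourable perturbation from the efficiency theory of empirical averages \cite{GW}. Let $P$ be finite and irreducible, $\pi f=0$ and $\sigma^2=\sas(f)>0$. Take $h$ with $h-Ph=f$ and put
\[ \xi(x,y)=h(y)-Ph(x),\qquad P_\eta(x,y)=P(x,y)\big(1+\eta\,\xi(x,y)\big). \]
For small $|\eta|$ this is an irreducible kernel; call its invariant law $\pi_\eta$. A \emph{procedure of cost $N$} starts at a state $x_0$ and simulates $N$ transitions. Before each of them it may decide to go back to $x_0$. Its decisions and its output $\hat I$ are arbitrary randomized functions of what it has seen.

\begin{thm}[Lower Bound]\label{thm:low}
There is a state $x_0$ with the following property. Fix a small $\eta_0>0$, and let $N(\varepsilon,\alpha)$ be the least cost of a procedure which, under each $P_\eta$ with $|\eta|\le\eta_0$, satisfies (\ref{conf}) with $I=\pi_\eta f$. Then
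\[ \liminf_{\varepsilon,\alpha\to0}\frac{\varepsilon^2N(\varepsilon,\alpha)}{\ln(1/\alpha)}\ge2\sigma^2 . \]
\end{thm}

\begin{remark}
Fix $\lambda$, $\tb$ and $m=1$. Apply Theorem \ref{thm:low} to a nearly extremal chain from Theorem \ref{opt}(i), built for a slightly smaller $\lambda$ and, if $\tb<1$, a slightly larger $\tb$. For small $|\eta|$ the kernels $P_\eta$ satisfy Assumption \ref{ass} with the original parameters. (If $\tb=1$, note that equal rows of $P$ remain equal.) They also satisfy (\ref{K}) and strong aperiodicity with common constants, and $F$ and $\pi_\eta W^2$ are continuous in $\eta$. So no procedure can replace $2\Gamma_1$ in (\ref{cost}) by $c\,\Gamma_1$ with $c<2$. The same argument, with a slightly smaller $K$, applies to $\Gamma_2$ in the limit of Theorem \ref{opt}(ii).
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $\phi(x)=\sum_yP(x,y)\xi(x,y)^2$, so that $\pi\phi=\sigma^2$. Since $P_\eta h-Ph=\eta\phi$,
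\[ \pi_\eta f=\pi_\eta(P_\eta h-Ph)=\eta\,\pi_\eta\phi=\eta\sigma^2(1+o(1)). \]
Let $\chi$ solve $\chi-P\chi=\phi-\sigma^2$, and let $x_0$ minimize $\chi$.

Suppose the $i$th simulated transition goes from $Y_i$ to $Y_i'$, and put $\xi_i=\xi(Y_i,Y_i')$. When $\eta=0$, both $\xi_i$ and
\[ \Delta_i=\xi_i^2-\sigma^2+\chi(Y_i')-\chi(Y_i) \]
are bounded martingale differences. The choice of $x_0$ gives $\chi(Y_{i+1})\le\chi(Y_i')$ and $\chi(Y_1)\le\chi(Y_N')$. Hence $\sum_i\xi_i^2\le N\sigma^2+\sum_i\Delta_i$.

Fix $\zeta>0$ and let $|\eta|=(1+\zeta)\varepsilon/\sigma^2$. For small $\varepsilon$ we have $|\pi_\eta f|>\varepsilon$. One of the events $\{\hat I\le0\}$ and $\{\hat I\ge0\}$, say $\mathcal E$, has probability at least $1/2$ under the unperturbed kernel. Choose the sign of $\eta$ so that $|\hat I-\pi_\eta f|>\varepsilon$ on $\mathcal E$. Writing $E_0$ for the unperturbed expectation, Jensen's inequality gives
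\[
\alpha\ge E_0\Big[\ind_{\mathcal E}\prod_i(1+\eta\xi_i)\Big]\ge\frac12\exp E_0\Big[\sum_i\ln(1+\eta\xi_i)\,\Big|\,\mathcal E\Big].
\]
For small $|z|$ we have $\ln(1+z)\ge z-(1+\zeta)z^2/2$. The conditional means of $|\sum\xi_i|$ and $|\sum\Delta_i|$ given $\mathcal E$ are $O(\sqrt N)$. Therefore
\[
\ln\frac1{2\alpha}\le\frac{1+\zeta}2\,\sigma^2\eta^2N+O\big(\sqrt{\eta^2N}\big),
\]
with an implied constant that does not depend on $\varepsilon$, $\alpha$ or the procedure. As $\alpha\to0$ this forces $\eta^2N\to\infty$, so the lower limit is at least $2\sigma^2/(1+\zeta)^3$. Let $\zeta\to0$.
\end{proof}

\section{Extremal Examples - Falling Chains}\label{sec:ex}

The upper bounds in Theorem \ref{opt} follow from Theorem \ref{main}(i). For the lower bounds we construct two families of finite chains. Each chain has a state $o\in C$ with $V(o)=1$, $f(o)=0$ and $P(o,\cdot)=\nu$. Its other states come in two mirror copies, marked $+$ and $-$, on which $f$ has opposite signs. Thus $\pi f=0$, and we shall have $F\le1$. States that cannot be reached from $o$ are deleted.

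Successive draws from $\nu$ cut the trajectory into i.i.d.\ tours. Let $\tau$ be the length of a tour and $\Xi(g)$ the sum of $g$ along it. We use the standard identities (see \cite[Section 3]{LMN})
\begin{equation}\label{tour}
\pi g=\frac{E\,\Xi(g)}{E\tau},\qquad\sas(f)=\frac{E\,\Xi(f)^2}{E\tau}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{opt}(i)]
Let $\theta=\sqrt{1-\tb}$ and let $L$ be a positive integer. Put $J=L$ if $\theta>0$. If $\theta=0$, put $J=1$ and read $\theta^0=1$. Besides $o$, the states are $(\pm,j,l)$ with $0\le j<J$ and $0\le l<L$. Define
\[ W(\pm,j,l)=\theta^{-j}\rho^{\,l-L},\qquad V=W^p,\qquad f(\pm,j,l)=\pm W(\pm,j,l). \]
The set $C$ consists of $o$ and the states with $l=L-1$. The measure $\nu$ gives mass $1/2$ to $o$ and $1/4$ to each of $(\pm,0,0)$.

Outside $C$ the chain falls deterministically from $l$ to $l+1$, so $PV=\lambda V$ there. From $(\pm,j,L-1)$ with $j<J-1$ it moves to $(\pm,j+1,0)$ with probability $\theta^2$, and otherwise draws from $\nu$. From $(\pm,J-1,L-1)$ it draws from $\nu$. Hence Assumption \ref{ass} holds.

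A tour reaches level $j$ with probability $\theta^{2j}/2$. Since $\theta^{-j-j'}\theta^{2\max\{j,j'\}}=\theta^{|j-j'|}$, (\ref{tour}) gives
\[
\frac{\sas(f)}{\pi W^2}=\frac{E\,\Xi(f)^2}{E\,\Xi(W^2)}
=\frac{\big(\sum_{l<L}\rho^l\big)^2\sum_{j,j'<J}\theta^{|j-j'|}}{\rho^{2L}+J\sum_{l<L}\rho^{2l}} .
\]
As $L\to\infty$ this tends to $\frac{1+\rho}{1-\rho}\cdot\frac{1+\theta}{1-\theta}$.
\end{proof}

\begin{remark}\label{rem:nongeo}
Let $0<\theta<\rho$, take $J=\infty$, give the $j$th fall the length $j+1$, and put $W(\pm,j,l)=\rho^{\,l-j}$. Assumption \ref{ass} still holds. The return time to $o$ exceeds $j^2/2$ with probability at least $\theta^{2j}/2$, so it has no exponential moment. Thus Theorem \ref{main}(i) covers chains that are not geometrically ergodic.
\end{remark}

\begin{proof}[Proof of Theorem \ref{opt}(ii)]
Put $B=(K-1)/(1-\lambda)$ and $a=1/T$. Take any sequence of pairs $(\tb,\lambda)$ with $\lambda\to1$. Along it, $a\to0$ and $A'\sim B\to\infty$. Passing to a subsequence, we may assume that $a/\tb\to\omega\in[0,1/2]$, and that either $T=\Lambda$ throughout or $T=2/\tb$ throughout. Then $\Gamma_2\sim BT/(1-\omega)$, so it suffices to prove
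\begin{equation}\label{goal}
\liminf\frac{\sigma_*^2}{BT}\ge\frac1{1-\omega}.
\end{equation}

\emph{The chain.} Fix numbers $Q,\ell\ge1$, and let
\[ J=\lceil Q/a\rceil,\qquad\ell_j=\ell(1+a)^{2j-2},\qquad V_j=B/\ell_j\qquad(1\le j\le J). \]
Since $\ell_j\le\ell e^{2Q}$, eventually $V_j\ge\max\{K,1/\lambda\}$ for all $j$. We shall choose an integer $L\ge0$, a number $\delta\in(0,1/2]$ and, if $L>0$, a number $V_0$ such that
\begin{equation}\label{feas}
V_0\lambda^L\ge1,\qquad\delta V_0\le K-1 .
\end{equation}
Each of the two copies has three kinds of states:
\begin{itemize}
\item falling states $\mathsf F_l$, $0\le l<L$, with $V=V_0\lambda^l$ and $f=\pm\sqrt V$;
\item holding states $\mathsf H_j$, $1\le j\le J$, with $V=V_j$ and $f=\pm\sqrt V$;
\item resting states $\mathsf R_j$, $0\le j\le J$, with $V=1$ and $f=0$.
\end{itemize}
We write $\mathsf F_L=\mathsf R_0$. The set $C$ consists of $o$ and the resting states. The measure $\nu$ gives mass $1-\delta$ to $o$ and $\delta/2$ to each copy of $\mathsf F_0$. Within a copy the moves are as follows.
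\begin{itemize}
\item From $\mathsf F_l$, $l<L$, go to $\mathsf F_{l+1}$.
\item From $\mathsf R_{j-1}$, $1\le j\le J$, draw from $\nu$ with probability $\tb$. Otherwise begin stage $j$: go to $\mathsf H_j$ with probability $(K-1)/(V_j-1)$, and to $\mathsf R_j$ with the remaining probability.
\item From $\mathsf H_j$ go to $\mathsf R_j$ with probability $(1-\lambda)V_j/(V_j-1)$, and otherwise stay.
\item From $\mathsf R_J$ draw from $\nu$.
\end{itemize}
We have $PV=\lambda V$ at the holding states. By (\ref{feas}), $PV\le\lambda V$ at the falling states and $\nu V\le K$. The mean of $V$ after the first move of a stage is $K$. So Assumption \ref{ass} and (\ref{K}) hold.

\emph{Moments of a tour.} A stage $j$ spends on average $B/V_j=\ell_j$ steps in $\mathsf H_j$. It therefore contributes on average $\ell_j\sqrt{V_j}=\sqrt{B\ell}\,(1+a)^{j-1}$ to $|\Xi(f)|$. Let $G$ be the number of stages in a tour that starts at $\mathsf F_0$. Then $P(G\ge j)=(1-\tb)^j$ for $1\le j\le J$, and for such a tour
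\begin{equation}\label{cond}
E\big[\,|\Xi(f)|\;\big|\;G\big]=\sum_{l<L}\sqrt{V_0}\,\rho^l+\frac{\sqrt{B\ell}}a\big((1+a)^G-1\big).
\end{equation}
Put $z=a\sum_{j=1}^J(1-\tb)^j(1+a)^{2j-2}$. Summing over the stages gives
\begin{equation}\label{mom}
E(1+a)^{2G}\ge1+2z,\qquad E\tau\le1+\delta L+\delta(1+\ell)\,z/a .
\end{equation}
If $\omega>0$, then $\tb\sim a/\omega$, and a Riemann sum approximation gives
\[ z\to z_Q=\int_0^Qe^{(2-1/\omega)u}\,du . \]
If $\omega=0$, then $z\le ae^{2Q}/\tb\to0$, and we put $z_Q=0$.

\emph{The case $T=\Lambda$.} Here $a=(1-\rho)/(1+\rho)$, so $\rho^J\to e^{-2Q}$. Take
\[
L=J,\qquad V_0=\frac{B\ell(1+\rho)^2}{(1-\rho^J)^2},\qquad
\delta=\frac{K-1}{V_0}=\frac{a(1-\rho^J)^2}{\ell}.
\]
Eventually $\delta\le1/2$ and (\ref{feas}) holds. The first sum in (\ref{cond}) equals $\sqrt{B\ell}/a$, so the right side of (\ref{cond}) is $(1+a)^G\sqrt{B\ell}/a$. By Jensen's inequality, (\ref{tour}) and (\ref{mom}),
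\[
\frac{\sas(f)}{BT}\ge\frac{(1-\rho^J)^2(1+2z)}{1+aJ/\ell+(1+1/\ell)z}
\longrightarrow\frac{(1-e^{-2Q})^2(1+2z_Q)}{1+Q/\ell+(1+1/\ell)z_Q}.
\]
Let $\ell\to\infty$ and then $Q\to\infty$. We have $z_Q\to\omega/(1-2\omega)\in[0,\infty]$, so the right side tends to $1/(1-\omega)$. This proves (\ref{goal}).

\emph{The case $T=2/\tb$.} Here $\omega=1/2$ and $z_Q=Q$. Take $L=0$ and $\delta=1/2$. By (\ref{mom}) and the triangle inequality, $E((1+a)^G-1)^2\ge(\sqrt{1+2z}-1)^2$. As before,
\[
\frac{\sas(f)}{BT}\ge\frac{\ell(\sqrt{1+2z}-1)^2}{2a+(1+\ell)z}
\longrightarrow\frac{\ell}{1+\ell}\cdot\frac{(\sqrt{1+2Q}-1)^2}{Q}.
\]
As $\ell,Q\to\infty$ the right side tends to $2$, which is again (\ref{goal}).
\end{proof}

\section{Concluding Remarks}

The stationary error of an MCMC average is controlled by the drift outside the small set, the minorization constant and the mean of $V$. Aperiodicity and the behaviour of $V$ inside the small set are needed only to pay for a nonstationary start, or to bound $\pi V$ when it is unknown.

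Our optimality statements concern the worst case, and a particular chain may do much better. In the contracting normals example of \cite[Section 5]{LN} one has $\lambda\approx0.663$, $\tb\approx0.344$, $K\approx2.41$ and $\pi V=2$. The coefficient of $1/n$ is about $10^5$ in (\ref{LN}), about $186$ in $\Gamma_1$, and about $37$ in (\ref{third}). The last value is close to the asymptotic bound (\ref{LMN2}). The true asymptotic variance is $3$.

Three questions remain open here. We have determined $\sigma_*^2(\tb,\lambda,K)$ only as $\lambda\to1$. We do not claim that the constants for $m>1$ are sharp. Finally, the term of order $n^{-2}$ in Theorem \ref{main}(ii) is inherited from \cite{LN} and has not been optimized.

\end{document}
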